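# Least-squares estimators of minimum bias when only the tail is Pareto

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hill's estimator of tail thickness is minimum variance unbiased for a Pareto population. If only an upper fraction $p$ of the population is Pareto, and the rest is arbitrary apart from a weak moment bound, no unbiased estimator exists. We find the smallest worst-case bias compatible with the variance of Hill's estimator based on the $k+1$ largest of $n$ observations. Suppose that $p\to0$, $D=\sqrt{np}-\sqrt k>0$ and $D^2/\ln n\to\infty$. Among estimators with polynomially bounded risk, the smallest bias is $\exp\{-(\pi^2/2+o(1))D^2\}$. A linear estimator attains this constant, and generalized least squares comes arbitrarily close, while Hill's estimator has a constant between 1 and 2. We also find the minimax risk, to second order, for pooling $m$ samples when $\ln n\ll\ln m\ll np$.

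*Keywords:* Least-squares; Heavy tails; Hill's estimator; Bias–variance trade-off; Minimax risk

## 1. Introduction

A positive random variable $X$ has a Pareto tail if $P(X>x)=Cx^{-\alpha}$ beyond some threshold. Then $Y=\ln X$ has an exponential tail, whose scale $\sigma=\alpha^{-1}$ measures the tail thickness. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered logarithms of a random sample, and let $Z_j=j(Y_{(n-j+1)}-Y_{(n-j)})$. Hill (1975) estimates $\sigma$ by

$$H_k=\frac1k\sum_{j=1}^k\bigl(Y_{(n-j+1)}-Y_{(n-k)}\bigr)=\frac1k\sum_{j=1}^kZ_j. \tag{1.1}$$

For a Pareto population, meaning that $Y$ is a shifted exponential, the $Z_j$ are independent exponentials with mean $\sigma$, and $H_k$ has variance $\sigma^2/k$. Aban and Meerschaert (2004) proved that $H_k$ is then both the generalized least-squares estimator and the uniformly minimum variance unbiased estimator based on the $k+1$ largest observations. They left open the question of robustness.

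The reason for discarding the other observations is that the population is not Pareto below the threshold. Let $\mathcal F_p$ be the class of laws $F$ of $Y$ such that, for some real $d$ and some $\sigma=\sigma(F)>0$,

$$P(Y>y)=pe^{-(y-d)/\sigma}\quad(y\ge d),\qquad \operatorname{Var}Y\le n\sigma^2. \tag{1.2}$$

The variance bound only keeps the body of the distribution from being extremely far from the tail. No estimator is unbiased on $\mathcal F_p$ (Remark 3.3). We therefore ask how small the bias

$$b_p(T)=\sup_{F\in\mathcal F_p}|E_FT-\sigma|/\sigma \tag{1.3}$$

can be made without giving up Hill's variance.

Earlier optimality results address different questions. Bhattacharya et al. (2019) find the best linear unbiased estimator for a Pareto population when the largest observations are trimmed. Hall and Welsh (1984), Drees (2001) and Novak (2014) give minimax bounds for tails that are only approximately Pareto, and Feuerverger and Hall (1999) correct the bias under a parametric model for the departure. Gösgens et al. (2026) prove a large deviation optimality property of a rescaled Hill estimator, among scale invariant functions of the same order statistics. General bias–variance inequalities appear in Doss and Sethuraman (1989), Low (1995) and Derumigny and Schmidt-Hieber (2023). To our knowledge, no estimator with Hill's variance was known to improve on Hill's exponent in (1.3), and the best exponent had not been determined.

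In this paper, $k$ and $p$ depend on $n$, and we assume that

$$p\to0,\qquad 1\le k<np,\qquad D_p^2/\ln n\to\infty,\qquad\text{where } D_p=\sqrt{np}-\sqrt k. \tag{1.4}$$

Say that $T$ has *polynomial risk* if $E_F(T-\sigma)^2\le n^C\sigma^2$ for some constant $C$ and all $F$ in $\mathcal F=\bigcup_{x>0}\mathcal F_x$. Among all estimators with polynomial risk and Hill's variance, we show that the smallest possible bias is

$$\exp\bigl\{-\bigl(\pi^2/2+o(1)\bigr)D_p^2\bigr\}.$$

Hill's estimator has a constant between 1 and 2 in place of $\pi^2/2=4.93\ldots$, while a generalized least-squares estimator comes arbitrarily close to $\pi^2/2$. Thus least squares remains optimal when only the tail is Pareto, but it no longer coincides with Hill's estimator. If one estimator must serve a wide range of $p$, the best constant is exactly 2.

These biases are far below the standard error of one sample. They matter when many estimates are averaged, as in Chen et al. (2022) and Daouia et al. (2021). For $m$ samples from laws in $\mathcal F_p$ with a common $\sigma$, and $\ln n\ll\ln m\ll np$, we show that the minimax relative mean squared error over all estimators is $1/(mk^*)$, where $np-k^*\sim(2/\pi)\sqrt{np\ln m}$. Averaging Hill's estimators cannot bring the factor $2/\pi$ below 1.

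Several of our tools come from elsewhere. Wu and Yang (2019) use oscillating weights to cancel bias in support size estimation. Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) treat related problems by complex analysis and duality. Comparing polynomials with an extremal subharmonic function is standard in weighted potential theory (Saff and Totik, 1997). The exact constants here come from finding that function in closed form.

## 2. Nearly unbiased linear estimators

In this section, we construct a linear estimator that has Hill's variance and a much smaller bias. A sequence is called *negligible* if it is $O(n^{-C})$ for every $C$. Asymptotic inequalities are asserted for all large $n$. Write $B_{j,n}(x)=\binom njx^j(1-x)^{n-j}$ and $N=n-2$. We use Chernoff's bound in the form

$$P\{\operatorname{Bin}(n,x)\le k\}\le\exp\{-(\sqrt{nx}-\sqrt k)^2\},\qquad k\le nx. \tag{2.1}$$

Let $\mathbf Z=(Z_1,\dots,Z_{n-1})'$ and write $H_k=\mathbf h'\mathbf Z$. To a linear estimator $\mathbf c'\mathbf Z$ we attach the polynomial

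$$G_{\mathbf c}=\sum_{j=1}^{n-1}c_jg_j,\qquad g_j(x)=\frac{jB_{j,n}(x)}{x(1-x)}=\frac{n(n-1)}{n-j}B_{j-1,N}(x).$$

Every real polynomial of degree at most $N$ has this form.

**Lemma 2.1.** (a) *If $F\in\mathcal F$, then $E_F(\mathbf c'\mathbf Z)^2\le2n^5\|\mathbf c\|^2\sigma^2$.*

(b) *If $\mathbf 1'\mathbf c=1$, then $b_p(\mathbf c'\mathbf Z)\le2\sqrt n\max_{[p,1]}|G_{\mathbf c}|$.*

(c) *Under (1.4), $\sigma^{-2}\operatorname{Var}_FH_k-1/k$ is negligible, uniformly on $\mathcal F_p$.*

**Proof.** The squared sample range is at most $2\sum_i(Y_i-EY)^2$, and $Z_j$ is at most $n$ times the range. Hence $EZ_j^2\le2n^4\sigma^2$, which gives (a).

The spacing $Z_j/j$ is the length of the set of $y$ exceeded by exactly $j$ observations. So $EZ_j=\int F\bar F\,g_j(\bar F)\,dy$, where $\bar F=1-F$. Also, $(1-x)g_j(x)$ is the density of the $j$th smallest of $n$ uniform variables. Substituting $x=\bar F(y)$ for $y\ge d$, we obtain, when $\mathbf 1'\mathbf c=1$,

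$$E_F\,\mathbf c'\mathbf Z-\sigma=\int_{-\infty}^dF\bar F\,G_{\mathbf c}(\bar F)\,dy-\sigma\int_p^1(1-x)G_{\mathbf c}(x)\,dx. \tag{2.2}$$

Since $\int F\bar F\,dy=E|Y_1-Y_2|/2\le\sqrt n\,\sigma$, part (b) follows.

For (c), use the quantile transform to couple the sample with a Pareto sample that agrees with it above $d$. The two Hill estimators coincide outside the event $A$ that at most $k$ observations exceed $d$. On $A$, at most $k$ of the observations other than $Y_i$ exceed $d$, and this event is independent of $Y_i$. As $H_k$ is at most the range, both samples satisfy
$$E(H_k^2;A)\le2n^2\sigma^2P\{\operatorname{Bin}(n-1,p)\le k\}.$$
Now apply (2.1). □

The problem is to make $G_{\mathbf c}$ small on $[p,1]$ while keeping $\mathbf c$ close to $\mathbf h$. We pass to the complex plane. Put

$$\lambda(z)=|z|+|1-z|,\qquad z^*=|z|/\lambda(z),\qquad \omega(x)=\sqrt n\arcsin\sqrt x.$$

Then $|B_{j,n}(z)|=\lambda(z)^nB_{j,n}(z^*)$, and likewise in degree $N$. If $z=\sin^2(w/\sqrt n)$ with $w=\xi+i\eta$, then $|z|=\sin^2(\xi/\sqrt n)+\sinh^2(\eta/\sqrt n)$ and $|1-z|=\cos^2(\xi/\sqrt n)+\sinh^2(\eta/\sqrt n)$. Therefore

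$$\lambda(z)=\cosh(2\eta/\sqrt n)\le e^{2\eta^2/n},\qquad z^*\ge\min\{\sin^2(\xi/\sqrt n),1/2\}. \tag{2.3}$$

Note also that $\omega(x)-\omega(x')\sim\sqrt{nx}-\sqrt{nx'}$ uniformly as $x,x'\to0$.

The next lemma provides the extremal function for both the upper and the lower bounds. Let

$$\Omega=\{\xi+i\eta:\ |\eta|<\pi/2,\ \ \xi>(2\eta/\pi)\operatorname{artanh}(2\eta/\pi)\}.$$

This region lies in the right half-plane and has its tip at the origin.

**Lemma 2.2.** *There is a continuous subharmonic function $u$ on $\mathbb C$ with the following properties.*

(a) *$-\pi^2/2\le u\le2\eta^2$ everywhere, and $u=2\eta^2$ outside $\Omega$.*

(b) *$u=-\pi^2/2$ on $[1,\infty)$. On $[0,1]$, $u$ is decreasing and $u(\xi)\le-2\xi^2$.*

(c) *$u$ is harmonic on $\Omega\setminus[1,\infty)$.*

(d) *$|u(w)-u(\xi)|\le C|w-\xi|^{1/2}$ whenever $\xi$ is real and $|w-\xi|\le1$.*

**Proof.** Consider $w=\tau\coth\tau$ on the half-strip of points $\tau=s+it$ with $s>0$ and $0<t<\pi/2$. Its three sides are mapped one-to-one as follows:

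- $\tau=s$ gives $w=s\coth s$, which covers $[1,\infty)$;
- $\tau=it$ gives $w=t\cot t$, which covers $[0,1]$;
- $\tau=s+i\pi/2$ gives $w=(s+i\pi/2)\tanh s$, which covers the upper half of $\partial\Omega$.

Since $w=\tau+o(1)$ as $s\to\infty$, the argument principle shows that the half-strip is mapped conformally onto the upper half $\Omega^+$ of $\Omega$. On the closure of $\Omega^+$ define

$$u=\pi\operatorname{Im}\{\tau+\tau\coth^2\tau-\coth\tau\}-\pi^2/2.$$

Extend $u$ evenly in $\eta$, and put $u=2\eta^2$ outside $\Omega$. The expression in braces is analytic at $\tau=0$, and its derivative is $2\coth\tau\,dw/d\tau$. Hence

$$u_\eta+iu_\xi=2\pi\coth\tau=2\pi\,\frac{\sinh2s-i\sin2t}{\cosh2s-\cos2t}. \tag{2.4}$$

On the first side, $u=-\pi^2/2$. On the third side, $u=(\pi^2/2)\tanh^2s=2\eta^2$, $u_\xi=0$ and $u_\eta=4\eta$, so $u$ is $C^1$ across $\partial\Omega$. On the second side, $u_\eta=0$, which gives (c) by reflection, and $u_\xi=-2\pi\xi/t\le-4\xi$, which gives (b).

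By (2.4), $u_\xi<0<u_\eta$ in $\Omega^+$. Moving horizontally from $\partial\Omega$ gives the upper bound in (a), and moving vertically from the real axis gives the lower bound.

Off $[1,\infty)$, the $C^1$ matching shows that the distributional Laplacian of $u$ is $0$ in $\Omega$ and $4$ outside. On $[1,\infty)$, $u$ takes its minimum value, so the sub-mean inequality holds there too. Thus $u$ is subharmonic. Finally, $w-1\sim\tau^2/3$ as $\tau\to0$, so $|\nabla u|\le C(1+|w-1|^{-1/2})$ for $0<|\eta|\le1$. This gives (d). □

To turn $u$ into a polynomial we use Theorem 4.4.2 of Hörmander (1990). Let $dA$ denote area and put $d\mu=(1+|z|^2)^{-2}dA$. In one variable the theorem says that, if $U$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\partial v/\partial\bar z=f$ has a solution with

$$\int|v|^2e^{-2U}d\mu\le\int|f|^2e^{-2U}dA. \tag{2.5}$$

**Lemma 2.3.** *Let $\ell>0$ and $\delta\ge1$ satisfy $\ell^2/\ln n\to\infty$ and $\sqrt k+\ell+\delta=o(\sqrt n)$. Put $a=\omega(k/n)+3\ell$. There are $\kappa_n\to1$ and real weights $\mathbf c$ such that $\mathbf 1'\mathbf c=1$, $\|\mathbf c-\mathbf h\|$ is negligible, and*

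$$|G_{\mathbf c}(x)|\le\exp\Bigl\{\kappa_n\delta^2u\Bigl(\frac{\omega(x)-a}{\delta}\Bigr)\Bigr\}\qquad\text{for all }x\in[0,1]\text{ with }\omega(x)\ge a. \tag{2.6}$$

**Proof.** Define $x_i$ by $\omega(x_i)=\omega(k/n)+i\ell$ for $i=1,2,3$. Then $x_3\to0$ and $x_{i+1}-x_i\ge1/n$.

*Step 1: the weight.* Let $\kappa_n=(N/n)\operatorname{sech}^2(4\delta/\sqrt n)$ and

$$V(w)=N\ln\cosh(2\eta/\sqrt n)-\kappa_n\{2\eta^2-\delta^2u((w-a)/\delta)\}.$$

The function $N\ln\cosh(2\eta/\sqrt n)-2\kappa_n\eta^2$ is convex for $|\eta|<2\delta$, and the term in braces vanishes for $|\eta|\ge\pi\delta/2$. Hence $V$ is subharmonic.

The map $z=\sin^2(w/\sqrt n)$ takes the strip $0<\xi<\pi\sqrt n$ onto $\mathbb C\setminus(-\infty,0]$, identifying only $w$ and $\pi\sqrt n-w$. Define

$$U(z)=\max\{V(w),V(\pi\sqrt n-w)\},$$

and put $U=N\ln\lambda$ on $(-\infty,0]$. By Lemma 2.2(a), $U\le N\ln\lambda$, with equality unless $a<\xi<\pi\sqrt n-a$. In particular, equality holds near $(-\infty,0]$ and, by (2.3), wherever $z^*<x_3$. Since $\ln\lambda$ is subharmonic and the branch point $z=1$ is removable, $U$ is continuous and subharmonic on $\mathbb C$. Since $u$ is nonincreasing on the real axis, $U(x)$ equals the exponent in (2.6) for $x_3\le x\le1$.

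*Step 2: the correction.* Let $\chi$ be a smooth function of $z^*$ with values in $[0,1]$, equal to 1 for $z^*\le x_1$ and to 0 for $z^*\ge x_2$. Its support lies in $|z|\le1/2$, and we can arrange that $|\partial\chi/\partial\bar z|=O(n)$. For $z^*\ge x_1$,

$$\lambda(z)^{-N}|G_{\mathbf h}(z)|\le G_{\mathbf h}(z^*)\le n^2P\{\operatorname{Bin}(N,x_1)<k\}, \tag{2.7}$$

which is negligible by (2.1). Apply (2.5) with $f=G_{\mathbf h}\,\partial\chi/\partial\bar z$. On the support of $f$ we have $e^U=\lambda^N$, so $\int|v|^2e^{-2U}d\mu$ is negligible. The function $G=\chi G_{\mathbf h}-v$ is entire.

*Step 3: the coefficients.* Let $R=G-G_{\mathbf h}=(\chi-1)G_{\mathbf h}-v$. By (2.7) and $e^U\le\lambda^N$, the integral $\int|R|^2\lambda^{-2N}d\mu$ is negligible. On the disc $\Delta_z$ with center $z$ and radius $(1+|z|)/n$, both $\lambda^N$ and the density of $\mu$ vary by a bounded factor. The mean value inequality gives

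$$|R(z)|\le Cn(1+|z|)\lambda(z)^N\Bigl(\int_{\Delta_z}|R|^2\lambda^{-2N}d\mu\Bigr)^{1/2}. \tag{2.8}$$

Thus $R(z)=o(|z|^{N+1})$ at infinity, and $R=\sum_{j=0}^Nr_jB_{j,N}$ for some coefficients $r_j$. Cauchy's estimate in the variable $z/(1-z)$ gives

$$|r_j|B_{j,N}(x)\le\sup_{z^*=x}|R(z)|\lambda(z)^{-N}.$$

Take $x=j/N$, or $x=(j+\frac12)/N$ if $2j=N$. Then $B_{j,N}(x)\ge1/n$, and $|z|\le\lambda(z)\le|2x-1|^{-1}\le N$ when $z^*=x$. By (2.8), $\max_j|r_j|$ is negligible.

*Step 4: the values on $[x_3,1]$.* Let $x_3\le x\le1$ and $|z-x|\le n^{-5}$. Then $\chi(z)=0$, so $G(z)=-v(z)$. Moreover $z$ has a preimage $w$ with $|w-\omega(x)|=O(n^{-2})$, so Lemma 2.2(d) gives $U(z)-U(x)=O(\delta^{3/2}/n)=o(1)$. The mean value inequality on this disc shows that $|G(x)|e^{-U(x)}$ is negligible, uniformly in $x$.

Expand $G$ in the $g_j$ and take the real parts of the coefficients. This does not increase $|G|$ on the real axis, and by Step 3 the resulting vector is at negligible distance from $\mathbf h$. Dividing it by the sum of its entries gives $\mathbf c$. □

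We can now state the upper bound.

**Theorem 2.4.** *Assume (1.4). There is a linear estimator $T=\mathbf c'\mathbf Z$ with $\mathbf 1'\mathbf c=1$ such that $\sup_{\mathcal F}\sigma^{-2}E_F(T-H_k)^2$ is negligible and*

$$b_p(T)\le\exp\{-(\pi^2/2-o(1))D_p^2\}.$$

*It has polynomial risk, and for every $F\in\mathcal F_p$,*

$$\operatorname{Var}_FT\le\sigma^2(k^{-1}+n^{-3}). \tag{2.9}$$

*If $p_0\le p$ also satisfies (1.4), then $T$ can be chosen so that, in addition, $b_x(T)\le\exp\{-(2-o(1))D_x^2\}$ uniformly for $p_0\le x\le p$.*

**Proof.** Take $p_0=p$ if no $p_0$ is given. Apply Lemma 2.3 with $\ell=(D_{p_0}^2\ln n)^{1/4}$ and $\delta=\omega(p)-a$. Since $\ell=o(D_{p_0})$, we have $\omega(x)-a\sim D_x$ uniformly on $[p_0,p]$. Both bias bounds follow from (2.6), Lemma 2.2(b) and Lemma 2.1(b). The other assertions follow from Lemma 2.1(a) and (c). □

The constant $\pi^2/2$ is also approached by an explicit least-squares formula.

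**Corollary 2.5.** *Assume (1.4) and fix $0<\varepsilon<1$. Let $\mathbf A$ have entries $\int_p^1g_ig_j\,dx$, and put $\mathbf V=\mathbf I+\Lambda\mathbf A$ with $\Lambda=\exp\{(1-\varepsilon)\pi^2D_p^2\}$. The generalized least-squares estimator*

$$\hat\sigma=(\mathbf 1'\mathbf V^{-1}\mathbf 1)^{-1}\mathbf 1'\mathbf V^{-1}\mathbf Z$$

*has polynomial risk. For every Pareto population it is unbiased and satisfies (2.9). Moreover,*

$$b_p(\hat\sigma)\le\exp\{-((1-\varepsilon)\pi^2/2-o(1))D_p^2\}.$$

**Proof.** The weights of $\hat\sigma$ minimize $\|\mathbf c\|^2+\Lambda\int_p^1G_{\mathbf c}^2\,dx$ subject to $\mathbf 1'\mathbf c=1$. By (2.6), the weights in Theorem 2.4 show that the minimum is at most $k^{-1}+n^{-3}$. For a Pareto population the variance is $\sigma^2\|\mathbf c\|^2$, which gives (2.9). Expanding in Legendre polynomials and using the Cauchy–Schwarz inequality, every real polynomial $G$ of degree at most $n$ satisfies

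$$\max_{[p,1]}G^2\le\frac{(n+1)^2}{1-p}\int_p^1G^2dx. \tag{2.10}$$

Now use Lemma 2.1(a) and (b). □

**Remark 2.6.** By (2.2), the body of the distribution shifts the mean of $\mathbf Z$ by an integral of $(g_1(x),\dots,g_{n-1}(x))'$ over $[p,1]$. Up to scale, $\mathbf A$ is the covariance matrix this shift would have if it were driven by white noise. The estimators above use the whole sample, so they do not conflict with the theorem of Aban and Meerschaert (2004).

## 3. Minimum bias among all estimators

In this section, we show that nonlinear functions of the whole sample cannot improve on the constant $\pi^2/2$.

**Theorem 3.1.** *Assume (1.4). Let $T$ be any estimator that has polynomial risk and satisfies (2.9) for at least one Pareto population. Then*

$$b_p(T)\ge\exp\{-(\pi^2/2+o(1))D_p^2\}.$$

**Proof.** We will show that a smaller bias would make $T$ nearly unbiased on a family with fewer than $k$ expected tail observations. The following lemma carries the bias bound from one family to the other.

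**Lemma 3.2.** *Let $0\le q<q'\to0$ and $a<\omega(q)$, and put $\delta=\omega(q')-a$. Suppose that $\delta^2/\ln n\to\infty$, $\delta=o(\sqrt n)$ and $\liminf(\omega(q)-a)/\delta>0$. There is a negligible sequence $\epsilon_n$ such that every polynomial $\Gamma=\sum_j\gamma_jB_{j,n}$ satisfies*

$$|\Gamma(q)|\le\epsilon_n\max\Bigl\{\max_{x\in[0,1],\ \omega(x)\ge a}\ \sum_j|\gamma_j|B_{j,n}(x),\ \ e^{\pi^2\delta^2/2}\max_{[q',1]}|\Gamma|\Bigr\}.$$

**Proof.** We may assume that the outer maximum is 1. The function

$$f(w)=\delta^{-2}\ln\bigl|\Gamma\bigl(\sin^2((a+\delta w)/\sqrt n)\bigr)\bigr| \tag{3.1}$$

is subharmonic. Let $K=(\omega(1)-a)/\delta$, so that $K\to\infty$. By (2.3), $f\le2\eta^2$ for $0\le\xi\le K$. Also $f\le-\pi^2/2$ on $[1,K]$. Consider

$$f-u-15e^{(\xi-K)/2}\cos(\eta/2)$$

on the bounded open set $\{w\in\Omega\setminus[1,\infty):\xi<K\}$. It is subharmonic by Lemma 2.2(c). It is nonpositive on the parts of the boundary in $\partial\Omega$ and $[1,K]$, where $f\le u$. It is also nonpositive on $\xi=K$, where $f-u\le\pi^2<15\cos(\pi/4)$. By the maximum principle it is nonpositive throughout. At $\xi_q=(\omega(q)-a)/\delta\in(0,1)$ this gives

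$$\delta^{-2}\ln|\Gamma(q)|\le-2\xi_q^2+15e^{(1-K)/2}\le-\xi_q^2.$$

Take $\epsilon_n=\exp(-\xi_q^2\delta^2)$. □

We return to the theorem. After an affine change of $Y$ and a rescaling of $T$, the given Pareto population is the law of a unit exponential $W$. Put $t=(k-\frac12)/n$ and $y_t=\ln(1/t)$. For $x,s\in[0,1]$, let $F_{x,s}$ be the mixture that gives weight $x$ to the law of $y_t+(1+s)W$, and weight $1-x$ to the law of $W$ given $W\le y_t$. Its variance is $O(\ln^2n)$. Hence it belongs to $\mathcal F$ for $x>0$ and to $\mathcal F_p$ for $x\ge p$, with $\sigma=1+s$. Note that $F_{t,0}$ is the unit exponential law.

Let $\gamma_j$ be the conditional mean of $T-1-s$ given that exactly $j$ observations exceed $y_t$. It does not depend on $x$, and the bias under $F_{x,s}$ is $\Gamma_s(x)=\sum_j\gamma_jB_{j,n}(x)$. Polynomial risk, with continuity at $x=0$, gives a constant $C\ge1$ such that

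$$\sum_j|\gamma_j|B_{j,n}(x)\le n^C,\qquad 0\le x\le1. \tag{3.2}$$

Suppose that the theorem fails. Then, for some $\varepsilon>0$ and along a subsequence,
$$\max_{[p,1]}|\Gamma_s|\le2b_p(T)\le\exp\{-\pi^2(1+2\varepsilon)^2D_p^2/2\}.$$
Apply Lemma 3.2 with $q=t$, $q'=p$ and $a=\omega(t)-\varepsilon D_p$. Since $\delta\sim(1+\varepsilon)D_p$, it shows that $\Gamma_s(t)$ is negligible, uniformly in $s$.

The $\chi^2$ divergence of $F_{t,s}$ from $F_{t,0}$ is $ts^2/(1-s^2)$. Take $s=n^{-2}$. The Cauchy–Schwarz inequality, used as in Chapman and Robbins (1951), gives

$$\operatorname{Var}_{F_{t,0}}T\ge\frac{\{s+\Gamma_s(t)-\Gamma_0(t)\}^2}{\{1+ts^2/(1-s^2)\}^n-1}=\frac{1+O(n^{-3})}{k-1/2}\ge\frac1k+\frac1{2n^2}-O(n^{-3}). \tag{3.3}$$

This contradicts (2.9). □

**Remark 3.3.** Let $Y$ equal $\sigma W$ with probability $x$, and 0 otherwise. This law belongs to $\mathcal F_p$ for $x\ge p$, and the bias of an integrable $T$ is a polynomial in $x$. If $T$ were unbiased on $\mathcal F_p$, this polynomial would also vanish at $x=0$, giving $T(0,\dots,0)=\sigma$ for every $\sigma$. So no unbiased estimator exists.

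Now suppose that $p\to0$ and $np/\ln n\to\infty$. Apply Lemma 3.2 to the same polynomials for $\sigma=1,2$, with $q=0$, $q'=p$ and $a=-\varepsilon\sqrt{np}$. It shows that every estimator with polynomial risk has $b_p(T)\ge\exp\{-(\pi^2/2+o(1))np\}$. Theorem 2.4 attains this bound with $k=1$. The smallest possible bias is thus about the 4.93th power of the probability that the sample contains no tail observation at all.

## 4. Other estimators

Sections 2 and 3 identify the smallest bias for one sample and a given $p$. Here we consider estimators with nonnegative weights, estimators that must serve many values of $p$, and estimators that pool several samples. The first class contains Hill's estimator and the simplified best linear unbiased estimator discussed by Aban and Meerschaert (2004).

**Proposition 4.1.** *Assume (1.4), and let $I=np-k-k\ln(np/k)$. Then $D_p^2\le I\le2D_p^2$ and $b_p(H_k)=\exp\{-(1+o(1))I\}$. Every estimator $\mathbf c'\mathbf Z$ with $c_j\ge0$, $\mathbf 1'\mathbf c=1$ and $\|\mathbf c\|^2\le1/k$ has $b_p(\mathbf c'\mathbf Z)\ge\exp\{-(1+o(1))I\}$.*

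**Proof.** The first claim follows by comparing the integrands in $I=\int_k^{np}(1-k/x)\,dx$ and $D_p^2=\int_k^{np}(1-\sqrt{k/x})\,dx$.

For weights as stated, the Cauchy–Schwarz inequality gives $\sum_{j\ge k}c_j\ge1-\sqrt{1-1/k}\ge1/(2k)$. Put the whole body of $F$ at the point $d$. Then (2.2) gives

$$b_p(\mathbf c'\mathbf Z)\ge\sum_jc_jP\{\operatorname{Bin}(n,p)<j\}\ge\frac1{2k}P\{\operatorname{Bin}(n,p)<k\}. \tag{4.1}$$

Conversely, Lemma 2.1(b) gives $b_p(H_k)\le2n^{5/2}P\{\operatorname{Bin}(N,p)<k\}$. By the standard entropy bounds, both binomial probabilities have logarithm

$$-n\int_{k/n}^p\frac{x-k/n}{x(1-x)}\,dx+O(\ln n)=-(1+o(1))I.\qquad\square$$

The optimal bias is therefore Hill's bias raised to a power that is asymptotically between $\pi^2/4$ and $\pi^2/2$. The full gain requires a lower bound $p$ for the Pareto fraction. Over a wide range of fractions, the constant 2 in Theorem 2.4 is the best possible.

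**Theorem 4.2.** *Let $p_0<p$ both satisfy (1.4), with $D_p/D_{p_0}\to\infty$, and let $T$ be as in Theorem 3.1. If $\kappa$ is a constant such that $b_x(T)\le\exp(-\kappa D_x^2)$ for all $x\in[p_0,p]$ and all large $n$, then $\kappa\le2$.*

**Proof.** Suppose that $2<\kappa'<\kappa$. Use the notation of the proof of Theorem 3.1. Define $f$ by (3.1) with $\Gamma=n^{-C}\Gamma_s$, $a=\omega(t)$ and $\delta=\omega(p_0)-a$. By (2.3) and (3.2), $f\le2\eta^2$ on $\mathbb C$. By hypothesis, $f(\xi)\le-\kappa'\xi^2$ for $1\le\xi\le K$, where now $K=(\omega(p)-a)/\delta\to\infty$.

On the quarter disc $\{|w|<K,\ \xi>0,\ \eta>0\}$, consider the harmonic function

$$M(w)=\kappa'(1-\operatorname{Re}w^2)+\frac{2(\kappa'-2)}\pi\operatorname{Im}\{w^2\ln(w/K)\}+C_1K^2\arg\frac{K^2+w^2}{K^2-w^2}.$$

It equals $\kappa'(1-\xi^2)$ on the real side and $\kappa'+2\eta^2$ on the imaginary side. The last term is nonnegative, and on the arc it equals $C_1K^2\pi/2$, while the other terms are $O(K^2)$. For a large constant $C_1$, we therefore have $f\le M$ on the boundary and hence inside. In particular,

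$$f(e^{i\theta})\le O(1)-\frac{2(\kappa'-2)}\pi\sin2\theta\,\ln K,\qquad 0<\theta<\pi/2.$$

On the rest of the unit circle, $f\le2$. Averaging over the circle shows that $f(0)\to-\infty$, uniformly in $s$. Thus $\Gamma_s(t)$ is negligible, and (3.3) again contradicts (2.9). □

Finally, suppose that we have $m$ independent samples of size $n$, drawn from laws $F_1,\dots,F_m\in\mathcal F_p$ with a common $\sigma$. The thresholds and the bodies may differ. Define the effective number $k^*$ of tail observations per sample by

$$\frac1{mk^*}=\inf_T\sup_{F_1,\dots,F_m}\frac{E(T-\sigma)^2}{\sigma^2}.$$

The infimum is over all functions of the $mn$ observations, with no condition on bias or risk.

**Theorem 4.3.** *Let $\beta=\pi^{-1}\sqrt{(\ln m)/(np)}$. If $p\to0$, $\ln m/\ln n\to\infty$ and $\limsup\beta<1$, then*

$$\{1-(1+o(1))\beta\}^2\le\frac{k^*}{np}\le\{1+(1-o(1))\beta\}^{-2}. \tag{4.2}$$

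*In particular, if also $\ln m=o(np)$, then $np-k^*\sim(2/\pi)\sqrt{np\ln m}$.*

**Proof.** Fix a small $\varepsilon>0$. Since $\beta np\to\infty$, errors of size $O(1)$ in $k^*$ may be ignored.

For the first inequality, take $k=\lfloor np\{1-(1+\varepsilon)\beta\}^2\rfloor$ and average the estimator of Theorem 2.4 over the samples. Here $mb_p(T)^2\le m^{-\varepsilon}$ is negligible. Hence $1/k^*\le1/k+2n^{-3}$, and $k^*\ge k-1$.

For the second inequality, we construct mixtures of laws in the model that imitate a family with Fisher information about $nt$. Define $t<p<q<q'$ by

$$\sqrt{p/t}=1+(1-\varepsilon)\beta,\qquad\sqrt{q/p}=1+\varepsilon\beta/4,\qquad q'=pq/t.$$

*Step 1: duality.* We have $\sqrt{q'/p}\le1+(1-\varepsilon/2)\beta$. So Lemma 3.2 applies with $a=\omega(p)$, and $e^{\pi^2\delta^2/2}\le m^{1/2-\varepsilon/4}$. Let $\nu$ be the uniform law on $[p,1]$ and put $\nu_j=\int B_{j,n}\,d\nu$. By (2.10), $\max_{[p,1]}B_{j,n}\le(n+1)^2\nu_j$. Hence there is a negligible $\epsilon_n'$ such that every $\Gamma=\sum\gamma_jB_{j,n}$ satisfies

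$$|\Gamma(q)|\le\epsilon_n'\sum_j\nu_j|\gamma_j|+m^{1/2-\varepsilon/4}\max_{[q',1]}|\Gamma|.$$

Apply the Hahn–Banach theorem to the subspace of pairs $(\gamma,\Gamma)$ in $\mathbb R^{n+1}\times C[q',1]$. It gives a signed measure $\rho$ and a probability measure $\bar\rho$ on $[q',1]$ with

$$\Bigl|B_{j,n}(q)-\int B_{j,n}\,d\rho\Bigr|\le\epsilon_n'\nu_j\quad(0\le j\le n),\qquad|\rho|\le m^{1/2-\varepsilon/4}\bar\rho. \tag{4.3}$$

*Step 2: the laws.* Put $y_0=\ln(q/t)\le\ln4$. For $x,s,r\in[0,1]$, generate $Y$ as follows. With probability $1-x$ it is uniform on $(-1,0)$. Otherwise draw $(1+r)W$ and, if this exceeds $y_0$, replace it by $y_0+(1+s)W'$, where $W'$ is an independent unit exponential. This law belongs to $\mathcal F_p$, with $\sigma=1+s$, if $x\ge q'$. The same is true if $x\ge p$ and $r=s$.

Write $P_{x,s,r}$ for the law of a sample of size $n$, and $P_{\nu,s,r}=\int P_{x,s,r}\,d\nu(x)$, and similarly for $\rho$ and $\bar\rho$. The number of positive observations is sufficient for $x$. So (4.3) gives the inequality of measures

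$$|P_{q,s,0}-P_{\rho,s,0}|\le\epsilon_n'P_{\nu,s,0}. \tag{4.4}$$

The likelihood ratio $L_r=dP_{x,s,r}/dP_{x,s,0}$ does not depend on $x$ or $s$. An observation $y$ contributes the factor $1$ if $y\le0$, the factor $(1+r)^{-1}e^{ry/(1+r)}$ if $0<y\le y_0$, and the factor $e^{ry_0/(1+r)}$ if $y>y_0$. Hence there is a statistic $S$ such that, uniformly over samples and $r\le1/n$,

$$L_r=1+rS+O(n^2r^2),\qquad S=O(n). \tag{4.5}$$

*Step 3: the mixtures.* Fix $r=n^{-4}$. For $0\le s\le m^{-1/2}$, put

$$Q_s=(1-3/n)P_{q,s,0}+n^{-1}(P_{\nu,s,s}+P_{\bar\rho,s,0}+P_{\bar\rho,s,r}),$$

$$\tilde Q_s=Q_s+(1-3/n)\bigl\{P_{q,s,s}-P_{q,s,0}-(s/r)(P_{\rho,s,r}-P_{\rho,s,0})\bigr\}.$$

The term $P_{q,s,0}$ cancels in $\tilde Q_s$, and $(s/r)|\rho|\le\bar\rho/n$ by (4.3). Thus $\tilde Q_s$ is a probability mixture of laws $F^n$ with $F\in\mathcal F_p$ and $\sigma(F)=1+s$. The expression in braces equals

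$$\{L_s-1-(s/r)(L_r-1)\}P_{q,s,0}+(s/r)(L_r-1)(P_{q,s,0}-P_{\rho,s,0}).$$

By (4.5), the two multipliers are $O(sn^{-2})$ and $O(sn)$. Also $P_{\nu,s,0}\le2P_{\nu,s,s}\le2nQ_s$. Together with (4.4), this gives

$$|d\tilde Q_s/dQ_s-1|=O(m^{-1/2}n^{-2}).$$

The $\chi^2$ divergence of $\tilde Q_s^m$ from $Q_s^m$ is therefore $O(n^{-4})$, and their total variation distance is $O(n^{-2})$.

*Step 4: the risk.* The Fisher information about $s$ is at most $nqe^{-y_0}=nt$ in $P_{q,s,0}$, and at most $n$ in each of the other three components of $Q_s$. By convexity it is at most $nt+3$ in $Q_s$. Give $s$ the prior density $2\sqrt m\sin^2(\pi\sqrt m\,s)$ on $[0,m^{-1/2}]$, whose information is $4\pi^2m$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the expected sample information plus the prior information. Under $Q_s^m$, the Bayes risk is thus at least $1/\{m(nt+43)\}$.

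We may restrict estimators to $[1,1+m^{-1/2}]$, so that the loss is at most $1/m$. Replacing $Q_s^m$ by $\tilde Q_s^m$ then changes the risk by $O(m^{-1}n^{-2})$. Since $\tilde Q_s^m$ is a mixture of laws in the model,

$$\frac{(1+m^{-1/2})^2}{k^*}\ge\frac1{nt+43}-O(n^{-2}).$$

Hence $k^*\le nt+O(1)$. Letting $\varepsilon\to0$ proves (4.2). □

For asymptotically efficient estimators, this removes the assumption of polynomial risk from Theorem 3.1.

**Corollary 4.4.** *Assume (1.4) and $k/(np)\to1$. Every estimator that satisfies (2.9) on all of $\mathcal F_p$ has $b_p(T)\ge\exp\{-(\pi^2/2+o(1))D_p^2\}$.*

**Proof.** Otherwise $b_p(T)^2\le\exp\{-\pi^2(1+2\varepsilon)^2D_p^2\}$ along a subsequence, for some $\varepsilon>0$. Averaging $T$ over $m=\lceil\exp\{\pi^2(1+\varepsilon)^2D_p^2\}\rceil$ samples gives $k^*\ge k-1$. But Theorem 4.3 gives $np-k^*\sim(1+\varepsilon)(np-k)$, and $np-k\to\infty$. □

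**Remark 4.5.** The bound (4.1) holds for $H_k$ with every $k$. Under the assumptions of Theorem 4.3, it shows that the average of Hill's estimators, for any common $k$, has effective number at most $np-(1-o(1))\sqrt{np\ln m}$ when $\beta\to0$. If $\ln m/(np)$ has a limit in $(2,\pi^2)$, its effective number tends to zero, while the average of the estimators in Theorem 2.4 retains a positive fraction of $np$.

The two bounds in (4.2) do not meet when $\beta$ has a positive limit, and we do not know the exact minimax risk in that case. All of the bounds here are asymptotic, and they assume that the tail itself is exactly Pareto.
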